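# A Short Proof of the Asymptotic Representation of Local Likelihood Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loader (1996) represented the error of the local log-polynomial density estimate as a linear statistic plus an explicit bias. We give a short proof of this theorem in its original setting: a compactly supported kernel, a smooth log-density, any degree and dimension, and interior or nondegenerate boundary points. The proof includes the refined bias formula for even degree and a symmetric kernel at interior points. It rests on the observation that the nonlinear parts of the likelihood and of the likelihood equations are integrals of the same non-negative function. Existence of the estimate, its rate and its expansion then follow together from $e^t\ge 1+t$, with no inverse function theorem, fixed point theorem or preliminary consistency argument.

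*Some key words and phrases:* Asymptotic representation; Density estimation; Equivalent kernel; Local likelihood.

*AMS subject classifications:* Primary 62G07; Secondary 62G20.

## 1 Introduction

Local likelihood estimates a density by fitting a parametric model to the observations near each point. The idea was developed for regression by Tibshirani and Hastie (1987), and for densities by Loader (1996) and Hjort and Jones (1996). When the local model for the log-density is a polynomial, the basic result is Loader's Theorem 2. It identifies the leading random and deterministic errors of every fitted coefficient.

The difficulty in proving this theorem is that the likelihood equations are nonlinear. The usual route first shows that a solution lies close to the target, and then uses that information to control a Taylor remainder. We show that the likelihood itself bounds the remainder, before anything is known about the size of the error. Section 2 defines the estimate. Section 3 solves the equations in one elementary lemma. Section 4 applies the lemma twice to prove the theorem, and once more to treat a fixed bandwidth. Section 5 compares the argument with earlier ones.

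Loader's proof uses the inverse function theorem. Dovgal (2016) obtains finite sample bounds for the same estimate from the theory of Spokoiny (2012). Strähl, Ziegel and Dümbgen (2020) analyze local quadratic fitting on $R^d$, allowing kernels of unbounded support. Among general tools, the closest are the convexity method of Hjort and Pollard (1993) and the deterministic inequalities of Bach (2010) and Kuchibhotla (2018). In particular, Kuchibhotla's Example 3.3 gives bounds of the same form as our Lemma 1 for Poisson regression. The contribution here is the proof of that lemma and the resulting short derivation of Loader's theorem.

Several devices are borrowed. Barron and Sheu (1991) use one perturbation lemma twice, for approximation error and for sampling error, in global exponential families. Comparing the criterion at the maximizer and at the target is the familiar basic inequality of M-estimation. Locating a root by the sign of a radial derivative goes back at least to Aitchison and Silvey (1958). Equivalent kernels are standard in local regression (Ruppert and Wand, 1994), and their connection with local likelihood is noted by Hjort and Jones (1996).

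## 2 The Local Likelihood Estimate

Let $X_1,\ldots,X_n$ be independent with density $f$ on $\mathcal X\subset R^d$. Throughout, the kernel $K$ is non-negative and square integrable, with compact support $S$. Fix a degree $p\ge0$, and let $A(v)$ be the vector of monomials of degree at most $p$, with the constant first. For a coefficient vector $a=(a_0,\ldots,a_k)^T$ write $P_a=a^TA$. If $m(j)$ is the degree of the $j$th monomial and $H=\mathrm{diag}(h^{m(j)})$, then $A(hv)=HA(v)$.

At a point $x\in\mathcal X$, with bandwidth $h$, the estimate $\hat a$ maximizes

$$
\mathcal L(a)=\sum_{i=1}^n K\Big(\frac{X_i-x}{h}\Big)P_a(X_i-x)-n\int_{\mathcal X}K\Big(\frac{u-x}{h}\Big)e^{P_a(u-x)}du, \tag{1}
$$

and $\hat f(x)=e^{\hat a_0}$. Let $\mathcal X(h)=\{v\in S:x+hv\in\mathcal X\}$ be the rescaled window, and put

$$
Z=\frac1n\sum_{i=1}^n(Y_i-EY_i),\qquad Y_i=A\Big(\frac{X_i-x}{h}\Big)K\Big(\frac{X_i-x}{h}\Big). \tag{2}
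$$

After the substitution $u=x+hv$, the equations $\nabla\mathcal L(a)=0$ read

$$
\int_{\mathcal X(h)}A(v)K(v)\big(e^{P_a(hv)}-f(x+hv)\big)dv=h^{-d}Z. \tag{3}
$$

By a *weight* we mean a non-negative integrable function $w$ that vanishes outside $S$. We often omit the integration variable $v$, and write

$$
M(w)=\int AA^Tw .
$$

This matrix is positive definite whenever $\int w>0$, since a non-zero polynomial vanishes only on a null set. The Hessian of (1) is $-nh^dHM(w)H$ with $w(v)=K(v)e^{P_a(hv)}1_{\mathcal X(h)}(v)$. So if $\int_{\mathcal X(h)}K>0$, then $\mathcal L$ is strictly concave and any solution of (3) is its unique maximizer. It therefore suffices to produce one solution.

## 3 Solving the Equations

Let $|\cdot|$ be the Euclidean norm, and let $\alpha=\max_{v\in S}|A(v)|$. Note that $\alpha\ge1$.

**Lemma 1** *Let $w$ be a weight, and suppose the eigenvalues of $M=M(w)$ are at least $\lambda>0$. If $|s|\le\lambda/(2\alpha)$, the equation*

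$$
\int A\,(e^{\theta^TA}-1)\,w=s \tag{4}
$$

*has a solution $\theta$ with*

$$
|\theta|\le\frac{2}{\lambda}|s|,\qquad |M\theta-s|\le\frac{2\alpha}{\lambda}|s|^2. \tag{5}
$$

**Proof:** The function $\psi(t)=e^t-1-t$ is non-negative and satisfies $\psi'(t)=t+\psi(t)$. Let

$$
\Lambda(\theta)=s^T\theta-\int\psi(\theta^TA)\,w .
$$

Equation (4) says that $\nabla\Lambda(\theta)=0$, and

$$
\nabla\Lambda(\theta)=s-M\theta-R,\qquad R=\int A\,\psi(\theta^TA)\,w. \tag{6}
$$

Let $\theta$ maximize $\Lambda$ over the ball $|\theta|\le2$. Since $\psi\ge0$ and $\Lambda(\theta)\ge\Lambda(0)=0$,

$$
|R|\le\alpha\int\psi(\theta^TA)\,w\le\alpha|s||\theta|. \tag{7}
$$

Shrinking $\theta$ toward $0$ cannot increase $\Lambda$, so $\theta^T\nabla\Lambda(\theta)\ge0$. By (6) and (7),

$$
\lambda|\theta|^2\le\theta^TM\theta\le|\theta|(|s|+|R|)\le|s||\theta|+\tfrac12\lambda|\theta|^2 .
$$

Hence $|\theta|\le2|s|/\lambda\le1$. The maximum is thus interior, and $\nabla\Lambda(\theta)=0$. Finally $M\theta-s=-R$, so (7) gives the second bound in (5). $\square$

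## 4 Asymptotic Theory

Let $n\to\infty$ and $h\to0$ with $nh^d\to\infty$. To include boundary effects, the fitting point is $x=x_0+hz\in\mathcal X$, where $x_0\in\mathcal X$ and $z\in R^d$ are fixed. We use Loader's conditions in the following form.

**(C1)** Near $x_0$ we have $f=e^g$ on $\mathcal X$, where $g$ has continuous derivatives of order $p+1$ in a neighborhood of $x_0$.

**(C2)** There is a set $\mathcal X^*\subset S$, with $\int_{\mathcal X^*}K>0$, whose symmetric difference with $\mathcal X(h)$ has Lebesgue measure tending to $0$.

The positivity in (C2) is equivalent to the invertibility of

$$
M_1=\int_{\mathcal X^*}AA^TK,
$$

which is needed to state the theorem. No rate of convergence is required of $\mathcal X(h)$.

With superscripts denoting partial derivatives, let

$$
T_m(v)=\frac1{m!}\sum_{i_1,\ldots,i_m=1}^d g^{i_1,\ldots,i_m}(x)\,v_{i_1}\cdots v_{i_m}.
$$

If $g$ has $q$ continuous derivatives, then $T_1,\ldots,T_q$ stay bounded on $S$ as $h\to0$, and

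$$
g(x+hv)=g(x)+\sum_{m=1}^q h^mT_m(v)+o(h^q) \tag{8}
$$

uniformly over $v\in\mathcal X(h)$. Let $\gamma$ be the vector of Taylor coefficients defined by $P_\gamma=g(x)+\sum_{m=1}^pT_m$, and let $e_0=(1,0,\ldots,0)^T$.

**Theorem 1** (Loader, 1996, Theorem 2) *Assume (C1) and (C2). With probability tending to one, $\hat a$ exists and is unique. Moreover,*

$$
H(\hat a-\gamma)=\beta+\frac{M_1^{-1}Z}{f(x)h^d}+o_p\big((nh^d)^{-1/2}\big), \tag{9}
$$

*where $\beta$ is nonrandom and*

$$
\beta=h^{p+1}M_1^{-1}\int_{\mathcal X^*}T_{p+1}AK+o(h^{p+1}). \tag{10}
$$

*Suppose in addition that $x_0$ is interior to $\mathcal X$, $p$ is even, $K(-v)=K(v)$, and $g$ has $p+2$ continuous derivatives near $x_0$. Then the bias term of $\hat a_0-g(x)$ is*

$$
\beta_0=h^{p+2}e_0^TM_1^{-1}\int_{\mathcal X^*}(T_{p+2}+\kappa_pT_1T_{p+1})AK+o(h^{p+2}), \tag{11}
$$

*where $\kappa_0=1/2$ and $\kappa_p=1$ for $p\ge2$.*

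**Remarks:**

i) Substituting (10) and (11) into (9) gives Loader's two expansions; his constant $c(p)$ is $(p+1)!/\kappa_p$. The remainders $o(h^{p+1})$ and $o(h^{p+2})$ are deterministic, whatever the relative sizes of bias and noise.

ii) The proof shows that $h^{-d}Z=O_p((nh^d)^{-1/2})$. Hence $H(\hat a-\gamma)=O(h^{p+1})+O_p((nh^d)^{-1/2})$. This is Loader's Theorem 1, which here is a consequence of the representation.

iii) Smoothness is used only through (8) and the boundedness of the $T_m$. If $g$ is merely $q$ times differentiable at $x_0$, then (8), and with it the theorem, holds with $T_q$ computed at $x_0$. Indeed, (8) is exact for the Taylor polynomial of degree $q$ at $x_0$. The difference between $g$ and that polynomial has derivatives of order $m<q$ which are $o(h^{q-m})$ within distance $O(h)$ of $x_0$.

**Proof of Theorem 1:** On $\mathcal X(h)$ define

$$
G=\sum_{m=1}^ph^mT_m,\qquad r(v)=g(x+hv)-g(x)-G(v),\qquad w=Ke^G,
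$$

and set $w=0$ elsewhere. If $\theta=H(a-\gamma)$, then $P_a(hv)=g(x)+G(v)+\theta^TA(v)$. Dividing (3) by $f(x)$ therefore gives the equivalent system

$$
\int A\,(e^{\theta^TA}-1)\,w=b+\xi,\qquad b=\int A\,(e^r-1)\,w,\qquad \xi=\frac{Z}{f(x)h^d}. \tag{12}
$$

We solve it by applying Lemma 1 first to $b$ and then to $\xi$. In both cases $\lambda$ is half the smallest eigenvalue of $M_1$.

*Deterministic part.* Since $G\to0$ uniformly, (C2) gives $w\to K1_{\mathcal X^*}$ in $L^1$. By (8), $e^r-1=h^{p+1}T_{p+1}+o(h^{p+1})$ uniformly. Thus

$$
M(w)\to M_1,\qquad b=h^{p+1}\int_{\mathcal X^*}T_{p+1}AK+o(h^{p+1}). \tag{13}
$$

For small $h$, Lemma 1 provides a nonrandom $\beta$ with

$$
\int A\,(e^{\beta^TA}-1)\,w=b,\qquad M(w)\beta=b+O(|b|^2). \tag{14}
$$

Together, (13) and (14) give (10).

*Random part.* From (2),

$$
E|Z|^2\le\frac{E|Y_1|^2}{n}\le\frac{\alpha^2h^d}{n}\int_{\mathcal X(h)}K(v)^2f(x+hv)\,dv=O(h^d/n),
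$$

so $\xi=O_p((nh^d)^{-1/2})$. Since $\beta\to0$, the weight $w^*=e^{\beta^TA}w$ also has $M(w^*)\to M_1$. With probability tending to one, Lemma 1 provides $\eta$ with

$$
\int A\,(e^{\eta^TA}-1)\,e^{\beta^TA}w=\xi,\qquad M(w^*)\eta=\xi+O(|\xi|^2). \tag{15}
$$

Adding the first equations of (14) and (15) shows that $\beta+\eta$ solves (12). By section 2, $\hat a$ exists, is unique, and satisfies $H(\hat a-\gamma)=\beta+\eta$. The second equation of (15) gives $\eta=M_1^{-1}\xi+o_p((nh^d)^{-1/2})$, which proves (9).

*Even degree.* Under the additional assumptions, $\mathcal X(h)=S$ for small $h$, and we may take $\mathcal X^*=S$. The equivalent kernel $W=e_0^TM_1^{-1}AK$ satisfies

$$
\int WQ=Q(0)\quad\text{for every polynomial $Q$ of degree at most $p+1$.} \tag{16}
$$

For degree at most $p$, this is the identity $\int WA^T=e_0^T$. By symmetry, $M_1$ is block diagonal when the monomials are grouped by the parity of their degree, and hence so is its inverse. Therefore $W$ is an even function, and it annihilates the monomials of odd degree $p+1$. This proves (16).

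Multiplying the second equation of (14) by $e_0^TM_1^{-1}$ gives

$$
\int We^G\,\beta^TA=\int We^G(e^r-1)+O(|b|^2). \tag{17}
$$

Suppose $p\ge2$, so that $e^G=1+hT_1+O(h^2)$. By (16) with $Q=(1+hT_1)\beta^TA$, the left side of (17) is $\beta_0+O(h^{p+3})$. Both $|b|^2$ and $r^2$ are $O(h^{2p+2})=o(h^{p+2})$, and (8) gives

$$
e^G(e^r-1)=h^{p+1}T_{p+1}+h^{p+2}(T_{p+2}+T_1T_{p+1})+o(h^{p+2}).
$$

If $p=0$, then $G=0$ and the left side of (17) is $\beta_0$. Since $T_1$ is odd, (13) gives $|b|^2=o(h^2)$, while

$$
e^r-1=hT_1+h^2(T_2+\tfrac12T_1^2)+o(h^2).
$$

In both cases $\int WT_{p+1}=0$ by (16), and (17) reduces to (11). $\square$

The lemma also gives Loader's fixed bandwidth result, his Theorem 3, with an $O_p(n^{-1})$ remainder. Conditions (C1) and (C2) are not needed for this.

**Theorem 2** *Fix $x$ and $h$, with $\int_{\mathcal X(h)}K>0$ and $E|Y_1|^2<\infty$. Suppose $a^*$ solves (3) when $Z$ is replaced by $0$, and let $w(v)=K(v)e^{P_{a^*}(hv)}1_{\mathcal X(h)}(v)$. As $n\to\infty$, $\hat a$ exists with probability tending to one, and*

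$$
H(\hat a-a^*)=\big(h^dM(w)\big)^{-1}Z+O_p(n^{-1}).
$$

**Proof:** Subtracting the equation for $a^*$ from (3) gives (4), with $\theta=H(a-a^*)$ and $s=h^{-d}Z=O_p(n^{-1/2})$. Apply Lemma 1. $\square$

## 5 Comparisons

Loader's proof has three stages. A central limit theorem gives the size of $Z$, the inverse function theorem gives the rate, and the rate justifies a separate linearization. Here a variance bound replaces the first stage, and Lemma 1 replaces the other two.

Two points left implicit in that proof are also settled. First, it replaces $\mathcal X(h)$ by $\mathcal X^*$ inside the nonlinear equation, so that a single fixed map can be inverted, before the size of the error is known. Lemma 1 applies to the actual window, because its constants depend only on $\alpha$ and $\lambda$. Second, its linearization has error $o(h^{p+1})$, which is too coarse for (11). For $p\ge2$ it drops the vector $h\int AK\,T_1\beta^TA$, which can be of order $h^{p+2}$. Identity (16) shows that this vector contributes nothing to $\beta_0$.

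The other general approaches control the curvature of the likelihood over a neighborhood. Dovgal (2016) compares Hessians on a ball to localize the estimate, expands the score in a second step, and bounds the bias by a separate argument. Kuchibhotla (2018) combines a Hessian comparison with the Banach fixed point theorem. Hjort and Pollard (1993) use convexity to make a quadratic approximation uniform, and then compare minimizers. Their basic corollary gives a remainder of smaller order than $|s|$, whereas (11) needs a quantitative bound such as (5).

The proof of Lemma 1 uses the Hessian at one point only. All control of the nonlinearity comes from (7), which holds wherever $\Lambda(\theta)\ge0$, however large $\theta$ may be.

The argument depends on the log-linear form of the local model and on $A$ being bounded on the support of $K$. Both are assumptions of Loader's theorem. It does not cover the general local models of Hjort and Jones (1996), or the kernels of unbounded support treated by Strähl, Ziegel and Dümbgen (2020).

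## REFERENCES

AITCHISON, J. and SILVEY, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* **29**, 813-828.

BACH, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384-414.

BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19**, 1347-1369.

DOVGAL, S. (2016). Towards model selection for local log-density estimation. Fisher and Wilks-type theorems. arXiv:1607.00806.

HJORT, N. L. and JONES, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24**, 1619-1647.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

KUCHIBHOTLA, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

LOADER, C. R. (1996). Local likelihood density estimation. *Ann. Statist.* **24**, 1602-1618.

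RUPPERT, D. and WAND, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* **22**, 1346-1370.

SPOKOINY, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* **40**, 2877-2909.

STRÄHL, C., ZIEGEL, J. F. and DÜMBGEN, L. (2020). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

TIBSHIRANI, R. and HASTIE, T. (1987). Local likelihood estimation. *J. Amer. Statist. Assn.* **82**, 559-567.
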